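\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\toP}{\xrightarrow{\ p\ }}

\begin{document}

\begin{center}
{\large\bf A Short Proof of Consistency for the Marginal Covariance\\ of Sparse Longitudinal Functional Data}\\[1em]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider curves that are recorded in full at a few random visit times for each of many independent subjects, and that come from a zero-mean process with continuous covariance. The main theorem of \citet{ps} states that the pooled sample covariance is consistent for the marginal covariance, both pointwise and in Hilbert--Schmidt norm. We derive both assertions from one elementary inequality, proved in a few lines. No fourth moments are needed. The numbers of visits need only be such that the largest share held by one subject tends to zero, a condition that cannot be weakened. The same inequality gives a self-contained proof of their second theorem, the uniform consistency of the local linear estimator of the score covariance. For that result we assume a simple eigenvalue and a fourth moment, and we make explicit the smoothing conditions that the original statement omits: a positive continuous design density, a continuous compactly supported kernel, and a bandwidth that decreases slowly enough.
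\end{abstract}

\section{Introduction}\label{sec:intro}

In many longitudinal studies the outcome of a visit is an entire curve. One example is diffusion tensor imaging, where a profile along a brain tract is obtained each time a patient returns to the hospital \citep{greven}. Curves from the same subject are dependent, and the visits are typically few and irregular.

Our motivation is the method of \citet{ps}, henceforth PS. They pool all the curves to estimate a \emph{marginal} covariance, project each curve on the estimated eigenfunctions, and smooth products of the resulting scores over time. The method rests on their Theorem 1, the consistency of the pooled covariance. Their proof partitions the time axis at the ordered visit times, computes the covariances of the resulting sums, and applies a law of large numbers for dependent variables. A separate calculation, with a sum over seven indices, treats the Hilbert--Schmidt norm. Their Theorem 2 concerns the smoothing step. It is obtained by comparison with a smoother of the unobserved true scores, whose consistency is taken from \citet{ymw}. A similar comparison is used for mean functions by \citet{profit}, and a related marginal decomposition is developed by \citet{cdm}.

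The earlier arguments closest to ours are of two kinds. The first treats a sample covariance as an average in the Hilbert space of Hilbert--Schmidt operators; see \citet{bosq}, \citet{hk} and \citet{mandel}. One then either computes a variance or quotes the strong law of \citet{mourier}. Here the variance calculation would require a fourth moment integrated over time, whereas PS assume only that it is finite at each time. The strong law is stated for identically distributed summands, and quoting it leaves the limit theorem itself to another proof. The second kind concerns clustered samples. \citet[Theorem 1]{hl} prove a weak law for finite-dimensional vectors with arbitrary dependence inside clusters, which implies the pointwise half of the PS theorem.

In this paper we combine the two points of view. Grouping the data by subject gives a one-line variance bound in any separable Hilbert space, and the classical truncation argument removes the extra moments. The result, Lemma \ref{lem:cluster}, is a Hilbert space form of the Hansen--Lee law for identically distributed observations, and we claim no novelty for its ingredients. It proves both halves of Theorem 1 of PS at once, without partitioning time, expanding in a basis, or quoting a limit theorem.

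We also shorten the route to their Theorem 2, under the eigenvalue, moment and smoothing conditions listed in Section \ref{sec:theory}. Linear smoothing commutes with projection, so we may smooth products of whole curves first and project afterwards. The estimated eigenfunction then enters only through the Cauchy--Schwarz inequality. Uniform consistency of the smoother follows from Lemma \ref{lem:cluster} again, applied to a histogram.

Section \ref{sec:model} gives the model and Section \ref{sec:est} the estimators. Section \ref{sec:theory} states the results, and Section \ref{sec:disc} comments on their scope. Complete proofs are in the Appendix.

\section{Model for longitudinal functional data}\label{sec:model}

Let $X(s,T)$, with $s,T\in[0,1]$, be a jointly measurable zero-mean process with covariance function $c((s,T),(s',T'))$. Subject $i$ has its own copy $X_i$ of $X$ and visit times $T_{i1},\dots,T_{im_i}$. Each time has density $g$, the times are independent of $X_i$, and different subjects are independent. The counts $m_i\ge1$ form a fixed sequence; random counts are treated in Section \ref{sec:ext}. As in Section 4.1 of PS, we observe the full curves
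\[
Y_{ij}=X_i(\cdot,T_{ij}),\qquad i=1,\dots,n,\quad j=1,\dots,m_i .
\]
These all have the same distribution, and $Y$ denotes a generic one.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of the Hilbert space at hand. On $L^2([0,1]^2)$ this is the Hilbert--Schmidt norm, and we identify a kernel with its integral operator. For $x,y\in L^2[0,1]$ let $(x\otimes y)(s,s')=x(s)y(s')$, so that $\|x\otimes y\|=\|x\|\|y\|$.

The marginal covariance is
\begin{equation}\label{eq:Sigma}
\Sigma(s,s')=\int c((s,T),(s',T))\,g(T)\,dT=\E[Y(s)Y(s')].
\end{equation}
Let $\lambda_1\ge\lambda_2\ge\dots\ge0$ be its eigenvalues and $\phi_k$ the corresponding orthonormal eigenfunctions. The scores are $\xi_{ijk}=\langle Y_{ij},\phi_k\rangle$. For $t=(T,T')$ let $C(t)$ be the kernel $(s,s')\mapsto c((s,T),(s',T'))$. By Fubini's theorem, the process $T\mapsto\langle X(\cdot,T),\phi_k\rangle$ has covariance
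\begin{equation}\label{eq:G}
G_k(t)=\langle C(t),\phi_k\otimes\phi_k\rangle .
\end{equation}

\section{Estimation of the covariances}\label{sec:est}

\subsection{Step 1: Marginal covariance and scores}

With $N=\sum_{i\le n}m_i$, the pooled estimator is
\[
\widehat\Sigma=\frac1N\sum_{i=1}^n\sum_{j=1}^{m_i}Y_{ij}\otimes Y_{ij}.
\]
Let $\widehat\lambda_k$ be its $k$th largest eigenvalue and $\widehat\phi_k$ a corresponding unit eigenfunction, with the sign convention $\langle\widehat\phi_k,\phi_k\rangle\ge0$. The estimated scores are $\widetilde\xi_{ijk}=\langle Y_{ij},\widehat\phi_k\rangle$.

\subsection{Step 2: Covariance of the scores over time}

Let $p=(i,j,j')$, with $j\ne j'$, run over the $N'=\sum_{i\le n}m_i(m_i-1)$ ordered pairs of visits within subjects, and put $\tau_p=(T_{ij},T_{ij'})$. Given a kernel $\kappa$, a bandwidth $h$ and a point $t\in[0,1]^2$, put $u_p=(\tau_p-t)/h$. Write $v(u)=(1,u_1,u_2)^\top$ and $e=(1,0,0)^\top$.

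The local linear estimator $\widehat G_k(t)$ is the intercept in the least squares regression of $\widetilde\xi_{ijk}\widetilde\xi_{ij'k}$ on $v(u_p)$ with weights $\kappa(u_p)$. Explicitly,
\[
\widehat G_k(t)=\sum_p w_p(t)\,\widetilde\xi_{ijk}\widetilde\xi_{ij'k},
\]
where
\[
w_p(t)=\frac{\kappa(u_p)}{N'h^2}\,e^\top A(t)^{-1}v(u_p),\qquad
A(t)=\frac1{N'h^2}\sum_p\kappa(u_p)v(u_p)v(u_p)^\top .
\]
If $A(t)$ is singular we set the weights to zero. This convention has no effect on the results.

\section{Theoretical properties}\label{sec:theory}

Our assumptions are labelled (B1.), (B2.), and so on. Labels such as (A1.) refer to PS.

\begin{enumerate}[label=(B\arabic*.),series=ass]
\item\label{B1} The covariance function $c$ is continuous. We write $\bar c=\sup|c|<\infty$.
\item\label{B2} $\rho_n=\sum_{i\le n}m_i^2/N^2\to0$ as $n\to\infty$.
\end{enumerate}

Both belong to the framework of PS. They assume throughout that $c$ is smooth, which gives \ref{B1}. Condition \ref{B2} is what their proof uses of the sparse design: the bounds in both of its halves contain $\rho_n$, written there as $M_2/M_1^2$, and take it to vanish. Since $(\max_i m_i/N)^2\le\rho_n\le\max_i m_i/N$, the condition says that the largest share of visits held by one subject tends to zero. In particular, it holds for bounded counts.

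\subsection{Curves observed without error}

\begin{thm}\label{thm:1}
Assume \ref{B1} and \ref{B2}. Then, as $n\to\infty$,
\[
\E\big|\widehat\Sigma(s,s')-\Sigma(s,s')\big|\to0\quad\text{for each }(s,s'),
\qquad\text{and}\qquad
\E\big\|\widehat\Sigma-\Sigma\big\|\to0 .
\]
In particular, both errors tend to zero in probability.
\end{thm}

This contains Theorem 1 of PS, and shows that its fourth-moment conditions (A3.) and (A4.) can be deleted.

Condition \ref{B2} cannot be weakened, as \citet{hl} observe for clustered means. Indeed, let $X(s,T)\equiv\zeta$, with $\zeta$ uniform on $\{-1,0,1\}$. Then $\widehat\Sigma-\Sigma$ is a constant function, whose value lies in $[-1,1]$ and has second moment $2\rho_n/9$. It can tend to zero in probability only if $\rho_n\to0$.

We turn to the eigenfunctions, and fix $k$ from now on.

\begin{enumerate}[resume*=ass]
\item\label{B3} The eigenvalue $\lambda_k$ is positive and simple.
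\end{enumerate}

This is the no-ties requirement of (A5.), imposed for the given $k$ only.

\begin{cor}\label{cor:eig}
Under \ref{B1}--\ref{B3}, $\widehat\lambda_k\toP\lambda_k$ and $\|\widehat\phi_k-\phi_k\|\toP0$.
\end{cor}

For the smoothing step we use the following conditions.

\begin{enumerate}[resume*=ass]
\item\label{B4} $\E\|Y\|^4<\infty$.
\item\label{B5} The pairs $\tau_p$ have a common density $q$ that is continuous and positive on $[0,1]^2$.
\item\label{B6} The kernel $\kappa$ is nonnegative and continuous on $\mathbb R^2$, vanishes outside $[-1,1]^2$, and is not identically zero on any of the four quadrants.
\item\label{B7} $N'>0$ for large $n$, and the nonrandom bandwidths satisfy $h\to0$ and $\rho_n'/h^4\to0$, where $\rho_n'=\sum_{i\le n}\{m_i(m_i-1)/N'\}^2$.
\end{enumerate}

Condition \ref{B4} is weaker than (A6.), which requires $X$ to be bounded. Conditions \ref{B5}--\ref{B7} do not appear in the statement of Theorem 2 of PS, whose proof relies on \citet{ymw} for the smoother. Some such conditions are unavoidable; for instance, $G_k$ is not identifiable if every subject has a single visit.

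Ours are of the usual kind. Condition \ref{B5} holds for independent visit times with a positive continuous density, and \ref{B6} holds for the product Epanechnikov kernel. If the counts are bounded and the fraction of subjects with two or more visits stays away from zero, then $\rho_n'$ is of order $1/n$, and \ref{B7} reads $h\to0$, $nh^4\to\infty$. This is the whole range in which the error bound $O_p(n^{-1/2}h^{-2})$ of \citet{ymw} tends to zero.

\begin{thm}\label{thm:2}
Assume \ref{B1}--\ref{B3}.
\begin{enumerate}[label=(\alph*)]
\item For each $i$, $\max_j|\widetilde\xi_{ijk}-\xi_{ijk}|\toP0$. If $\|Y\|$ is almost surely bounded by a constant, the maximum may also be taken over $i\le n$.
\item If \ref{B4}--\ref{B7} hold as well, then
\[
\|\widehat G_k-G_k\|\le\sup_{t\in[0,1]^2}|\widehat G_k(t)-G_k(t)|\toP0 .
\]
\end{enumerate}
\end{thm}

\subsection{Curves observed with smooth error}

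Suppose now that $Y_{ij}=X_i(\cdot,T_{ij})+\epsilon_{ij}$. The errors are iid, jointly measurable and independent of the processes and visit times, with mean zero and continuous covariance $\Gamma$. The estimators are unchanged, but $\lambda_k$ and $\phi_k$ now refer to $\Xi=\Sigma+\Gamma$, and $Y$ includes the error.

\begin{cor}\label{cor:err}
In this model Theorem \ref{thm:1}, Corollary \ref{cor:eig} and Theorem \ref{thm:2} hold under their respective assumptions, with $\Xi$ in place of $\Sigma$.
\end{cor}

\subsection{Extensions}\label{sec:ext}

Let the counts be random and independent of the processes, errors and visit times. If the required conditions on the counts hold almost surely, all the statements of convergence in probability remain true, by conditioning on the counts and dominated convergence. For iid counts with finite mean, $\max_{i\le n}m_i/n\to0$ almost surely, which gives \ref{B2}. If moreover $\E m_1^4<\infty$ and $P(m_1\ge2)>0$, then $n\rho_n'$ converges almost surely to a positive constant, and \ref{B7} again reads $h\to0$, $nh^4\to\infty$.

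\section{Discussion}\label{sec:disc}

Consistency of the pooled covariance requires no calculation of the dependence within a subject. Even perfect dependence contributes at most a multiple of $m_i^2$ to the variance of the truncated sum, and sparsity makes the total negligible against $N^2$. For the second step, projecting after smoothing makes it unnecessary to track the error in each score.

Like the theorems of PS, ours concern fully observed curves with known mean. Theorem \ref{thm:2} treats the local linear smoother, as their proof does; it does not cover spline smoothers or design densities with zeros. We have not sought sharp rates. For scalar responses, such rates and smaller bandwidths are available through the finer arguments of \citet{lh} and \citet{zw}.

\section*{Appendix}

\subsection*{Proof for Theorem \ref{thm:1}}

\begin{lem}\label{lem:cluster}
Let $Z_{ij}$, for $i\le n$ and $j\le d_i$, be random elements of a separable Hilbert space, each distributed as $Z$, with $\E\|Z\|<\infty$. Suppose that the families $(Z_{ij})_j$ are independent over $i$. Let $\bar Z$ be the average of all $D=\sum_i d_i>0$ elements, and let $\rho=\sum_i d_i^2/D^2$. Then
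\begin{align}
\E\|\bar Z-\E Z\|^2&\le\rho\,\E\|Z\|^2,\label{eq:L2}\\
\E\|\bar Z-\E Z\|&\le b\sqrt\rho+2\,\E\big[\|Z\|\,1\{\|Z\|>b\}\big]\qquad\text{for every }b>0.\label{eq:L1}
\end{align}
\end{lem}

\begin{proof}
For \eqref{eq:L2} we may assume $\E\|Z\|^2<\infty$. The sums $S_i=\sum_j(Z_{ij}-\E Z)$ are independent and centered. Hence, by the Cauchy--Schwarz inequality within each sum,
\[
\E\Big\|\sum_iS_i\Big\|^2=\sum_i\E\|S_i\|^2\le\sum_id_i^2\,\E\|Z-\E Z\|^2\le\sum_id_i^2\,\E\|Z\|^2 .
\]
For \eqref{eq:L1}, split each $Z_{ij}$ into $Z_{ij}1\{\|Z_{ij}\|\le b\}$ and the remainder. Apply \eqref{eq:L2} to the first parts and the triangle inequality to the remainders.
\end{proof}

With $d_i=m_i$ and $b=\rho_n^{-1/4}$, the right side of \eqref{eq:L1} tends to zero by \ref{B2} and dominated convergence. Apply this to
\[
Z_{ij}=Y_{ij}(s)Y_{ij}(s')\in\mathbb R\qquad\text{and to}\qquad Z_{ij}=Y_{ij}\otimes Y_{ij}\in L^2([0,1]^2).
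\]
In both cases $\E\|Z\|\le\sup_s\E[Y(s)^2]\le\bar c$. By \eqref{eq:Sigma}, $\bar Z-\E Z$ equals $\widehat\Sigma(s,s')-\Sigma(s,s')$ in the first case and $\widehat\Sigma-\Sigma$ in the second. This proves Theorem \ref{thm:1}. \qed

\subsection*{Proof for Corollary \ref{cor:eig}}

This is the standard perturbation argument \citep[Lemmas 4.2 and 4.3]{bosq}. Let $\delta=\|\widehat\Sigma-\Sigma\|$, which bounds the operator norm of the difference and tends to zero in probability. The min--max principle gives $|\widehat\lambda_k-\lambda_k|\le\delta$. Therefore
\[
(\Sigma-\lambda_k)\widehat\phi_k=(\Sigma-\widehat\Sigma)\widehat\phi_k+(\widehat\lambda_k-\lambda_k)\widehat\phi_k
\]
has norm at most $2\delta$. Let $\gamma>0$ be the distance from $\lambda_k$ to the rest of the spectrum of $\Sigma$, and let $\alpha=\langle\widehat\phi_k,\phi_k\rangle\in[0,1]$. Expanding in an eigenbasis of $\Sigma$ gives $\gamma^2(1-\alpha^2)\le4\delta^2$. Hence
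\[
\|\widehat\phi_k-\phi_k\|^2=2(1-\alpha)\le2(1-\alpha^2)\le8\delta^2/\gamma^2\toP0 .
\]
This proves the corollary. \qed

\subsection*{Proof for Theorem \ref{thm:2}}

Part (a) follows from Corollary \ref{cor:eig} and the bound $|\widetilde\xi_{ijk}-\xi_{ijk}|\le\|Y_{ij}\|\,\|\widehat\phi_k-\phi_k\|$. We prove part (b), and assume that $n$ is large enough that $N'>0$ and $h\le1/2$.

\medskip
\noindent\emph{Smoothing before projecting.}
Put $\widehat C(t)=\sum_pw_p(t)\,Y_{ij}\otimes Y_{ij'}$. By linearity,
\[
\widehat G_k(t)=\langle\widehat C(t),\widehat\phi_k\otimes\widehat\phi_k\rangle .
\]
Comparing with \eqref{eq:G} and using $\|C(t)\|\le\bar c$, we obtain
\[
|\widehat G_k(t)-G_k(t)|\le\|\widehat C(t)-C(t)\|+2\bar c\,\|\widehat\phi_k-\phi_k\| .
\]
By Corollary \ref{cor:eig}, it remains to show that
\begin{equation}\label{eq:goal}
\sup_t\|\widehat C(t)-C(t)\|\toP0 .
\end{equation}

\medskip
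\noindent\emph{Kernel averages.}
Let $D_t=\{u\in[-1,1]^2:t+hu\in[0,1]^2\}$.

\begin{lem}\label{lem:kernel}
Assume \ref{B5} and \ref{B7}. Let the $U_p$ take values in a separable Hilbert space $H$. Suppose that each $(\tau_p,U_p)$ is distributed as $(\tau,U)$, and that the families belonging to different subjects are independent. Suppose also that $\E\|U\|^2<\infty$, that $\E[\|U\|\mid\tau]$ is bounded, and that $r(t)=\E[U\mid\tau=t]$ is continuous. Then, for every continuous $f:\mathbb R^2\to\mathbb R$ vanishing outside $[-1,1]^2$,
\[
\sup_t\Big\|\frac1{N'h^2}\sum_pf(u_p)\,U_p-q(t)\,r(t)\int_{D_t}f(u)\,du\Big\|\toP0 .
\]
\end{lem}

\begin{proof}
Write $\E_n$ for the average over $p$, and put $f_t(\tau)=f((\tau-t)/h)$. A change of variables gives
\[
h^{-2}\E[f_tU]=\int_{D_t}f(u)\,q(t+hu)\,r(t+hu)\,du .
\]
Since $qr$ is uniformly continuous, it suffices to show that $\sup_th^{-2}\|(\E_n-\E)[f_tU]\|\toP0$.

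Let $J=\lceil h^{-1/2}(\rho_n')^{-1/8}\rceil$. By \ref{B7}, $Jh\to\infty$ and $J^4\rho_n'\to0$. Partition $[0,1]^2$ into $J^2$ squares $Q$ of side $1/J$, write $1_Q$ for $1\{\tau\in Q\}$, and set
\[
a_n=J^2\max_Q\big\|(\E_n-\E)[U1_Q]\big\|,\qquad b_n=J^2\max_Q\,(\E_n+\E)\big[\|U\|1_Q\big].
\]
The vector $(U1_Q)_Q\in H^{J^2}$ has norm $\|U\|$. Applying \eqref{eq:L2} to it, with $d_i=m_i(m_i-1)$, gives
\[
\E a_n^2\le J^4\rho_n'\,\E\|U\|^2\to0 .
\]
The same bound holds with $\|U\|$ in place of $U$, and $\E[\|U\|1_Q]=O(J^{-2})$ uniformly in $Q$. Hence $b_n=O_p(1)$.

The support of $f_t$ meets at most $(2Jh+2)^2$ squares. On each square, $f_t$ differs from its value at the center by at most
\[
\omega_n=\sup\{|f(u)-f(u')|:|u-u'|\le1/(Jh)\},
\]
and $\omega_n\to0$. Splitting $f_t$ on each square into this central value and the remainder, we get
\[
h^{-2}\big\|(\E_n-\E)[f_tU]\big\|\le\frac{(2Jh+2)^2}{(Jh)^2}\,\big(a_n\sup|f|+b_n\omega_n\big).
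\]
The right side does not depend on $t$ and tends to zero in probability.
\end{proof}

\noindent\emph{The normal equations.}
Take $U_p=Y_{ij}\otimes Y_{ij'}$. By the Cauchy--Schwarz inequality, $\E\|U\|^2\le\E\|Y\|^4<\infty$ and $\E[\|U\|\mid\tau]\le\bar c$. Also $r(t)=C(t)$, which is continuous by \ref{B1}. Put
\[
B(t)=\frac1{N'h^2}\sum_p\kappa(u_p)v(u_p)U_p,\qquad A_0(t)=q(t)\int_{D_t}\kappa(u)v(u)v(u)^\top du ,
\]
so that $B(t)$ is a column of three elements of $L^2([0,1]^2)$. Apply Lemma \ref{lem:kernel} to the entries of $A(t)$, with the constant $1$ in place of $U_p$, and to the entries of $B(t)$. Since $v=vv^\top e$, we find that, uniformly in $t$,
\begin{equation}\label{eq:AB}
A(t)=A_0(t)+o_p(1),\qquad B(t)=A_0(t)\,e\,C(t)+o_p(1).
\end{equation}

Because $h\le1/2$, the set $D_t$ contains one of the four quadrants of $[-1,1]^2$. The integral of $\kappa vv^\top$ over each quadrant is positive definite: by \ref{B6}, $\kappa$ is positive on a nonempty open subset of it, and a nonzero affine function cannot vanish on such a set. As $\min q>0$, the smallest eigenvalue of $A_0(t)$ is bounded away from zero, uniformly in $t$ and $n$.

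Thus, with probability tending to one, all the matrices $A(t)$ are invertible, with inverses bounded by a fixed constant. On that event
\[
\widehat C(t)-C(t)=e^\top A(t)^{-1}\{B(t)-A(t)\,e\,C(t)\},
\]
and the term in braces is $o_p(1)$ uniformly in $t$ by \eqref{eq:AB}. This proves \eqref{eq:goal} and the theorem. \qed

\subsection*{Proof for Corollary \ref{cor:err}}

The curves are still identically distributed and independent across subjects, and under \ref{B5} so are the pairs $(\tau_p,Y_{ij}\otimes Y_{ij'})$. We now have $\E[Y(s)Y(s')]=\Xi(s,s')$. Given the visit times, the second moment of $Y_{ij}(s)$ is at most $\bar c+\sup|\Gamma|$. For $j\ne j'$ the errors are independent and centered, so $\E[Y_{ij}\otimes Y_{ij'}\mid\tau_p]=C(\tau_p)$ as before. The preceding proofs therefore apply, with $\bar c+\sup|\Gamma|$ in place of $\bar c$. \qed

\end{document}
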